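\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Learning to Control under Gaussian Drift of Any Speed:\\ Optimal Policy, Stability Threshold and Regret Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
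This paper studies how well an unknown linear time-varying (LTV) system can be controlled when its variation is not assumed to be slow. The $n\times n$ state matrix is an unobserved Gaussian process with independent, identically distributed rows, and may be far from stable. Our lower bounds hold for every input matrix. They are attained by an efficient algorithm when the input matrix is known and has full row rank. Without additive noise we solve this dual control problem exactly: in every dimension and for every row covariance, certainty equivalence makes the state stochastically smallest at all times. For stationary drift with i.i.d.\ entries this gives the exact stability threshold, with or without noise. With noise, the ratio of the clairvoyant state cost to the best achievable one is
\[
\sup_{z>0}\frac1z\Big(1+\ln z-\frac n{2\pi}\int_{-\pi}^{\pi}\ln(1+zS(\theta))\,d\theta\Big),
\]
where $S$ is the spectral density of an entry. The error in this formula is $O(\ln n/\sqrt n)$, uniformly over all spectra with entry variance $O(1/n)$. For drift close to a random walk, the critical Frobenius speed tends to $2/\sqrt e$ as $n$ grows. For worst-case drift under a quadratic budget it is exactly $1/\sqrt n$.
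\end{abstract}

\section{Introduction}

A controller for an unknown system
\begin{equation}\label{eq:sys}
x_{t+1}=A_tx_t+B_tu_t+w_t
\end{equation}
has to act on data that are going out of date. Han et al.~\cite{han} measure its performance by the dynamic regret against a controller that knows the dynamics. They forget old data by restarts or a sliding window, and they explore by optimism. Their analysis assumes a stable open loop and slow variation. It does not say how slow the variation has to be, which way of forgetting is best, or how much exploration helps.

For slow variation a good deal is known (Table~\ref{tab}). Luo, Gupta and Kolar~\cite{luo} obtain the minimax regret $\widetilde\Theta(V^{2/5}T^{3/5})$ for total variation $V$ over $T$ steps, given stabilizing gains. Minasyan et al.~\cite{minasyan} treat adversarial noise. Without stabilizing gains, adaptive controllers are stable if the variation is small enough~\cite{middleton,guo,yu}. A system that keeps moving, however, has $V$ proportional to $T$. What matters then is the regret per step, and whether it is finite. Bounds on the order of growth do not decide this.

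Finding the best regret per step is a dual control problem in the sense of Feldbaum~\cite{feldbaum}, since the input affects both the cost and what is learned. Sharp results are known in special cases. The uncertainty threshold principle of Athans, Ku and Gershwin~\cite{athans} concerns parameters that are independent in time, so that nothing can be learned. Meyn and Caines~\cite{meyn}, whose model is the closest to ours, prove stability of certainty equivalence for a scalar plant with a Gauss--Markov pole. Xue and Guo~\cite{xue} characterize adaptive stabilizability when the dynamics follow a finite Markov chain. Ho~\cite{ho} finds the exact minimax peak for a scalar time-invariant plant, where certainty equivalence is again optimal. We know of no sharp result for a matrix that drifts through a continuum of values with temporal correlation.

\textit{How fast can unknown dynamics change before control becomes impossible, and what is the least regret below that speed?}

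We answer this question for fully actuated systems with Gaussian drift. Full actuation is also the setting of~\cite{meyn,ho,cghm}. It makes the known system trivial to control, so that the whole difficulty comes from learning. The main observation is that, after a normalization, the size of the state is the volume spanned by the past regressors. This volume is the norm of a multilinear function of the innovations, and a policy can do nothing but shift each innovation. Anderson's inequality then identifies the optimal policy. Two-sided estimates on the volume give the threshold and the regret constant.

\textbf{Paper Structure.} Section~\ref{s:set} describes the model and Section~\ref{s:alg} the algorithm. Section~\ref{s:main} states the results and Section~\ref{s:an} derives them from a few lemmas. Section~\ref{s:ex} evaluates them on examples. The remaining proofs are in the Appendix.

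\begin{table}[t]
\centering\small
\caption{Results on controlling unknown time-varying systems. The first three rows also allow an unknown input matrix, which only our lower bounds do.}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Ref.}&\textbf{Variation}&\textbf{Plant}&\textbf{Result}\\\hline
\cite{han}&budget&open-loop stable&regret bound\\
\cite{luo}&budget&stabilizing gains given&order of the minimax regret\\
\cite{yu}&slow&in a stabilizable polytope&stability\\\hline
\cite{athans}&independent in time&scalar&threshold\\
\cite{meyn}&Gauss--Markov&scalar&stability\\
\cite{xue}&finite Markov chain&finitely many known modes&stabilizability criterion\\\hline
Here&Gaussian, any spectrum&fully actuated, any $n$&policy, threshold, regret constant\\\hline
\end{tabular}
\end{table}

\section{Problem Setting}\label{s:set}

\paragraph{Notation}
We write $[H]=\{1,\dots,H\}$, $M^+$ for the pseudoinverse, $M\circ M'$ for the entrywise product and $M_\cT$ for the principal submatrix on $\cT$. An empty determinant equals one. For a random variable $X\ge0$, let $\|X\|_{L^p}=(\E X^p)^{1/p}$ and $\|X\|_{L^0}=\exp\E\ln X$. The constants $c_0,c_1$ are absolute, and
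\[
\eta_n=(8+5\ln n)/n .
\]
Fischer's inequality states that $\det M\le\det M_\cT\det M_{\cT^c}$ for $M\succeq0$.

\subsection{Problem Formulation}

We consider one episode of~\eqref{eq:sys}, with $x_t\in\R^n$, $u_t\in\R^m$ and stage cost $x_t^\top Qx_t+u_t^\top Ru_t$, where $Q\succ0$ and $R\succeq0$. A policy $\pi$ chooses $u_t$ as a measurable function of $x_1,\dots,x_t$ and of independent private randomness.

\begin{definition}[Dynamic regret]
The regret $\mathcal R^\pi(H)$ is the expected cost of $\pi$ over $H$ steps, minus the least expected cost of a causal policy that is told the whole sequence $(A_t,B_t)$. The average state cost of $\pi$ is
\[
J(\pi)=\limsup_{H\to\infty}\frac1{nH}\sum_{t=1}^H\E\|x_t\|^2 .
\]
All expectations include the randomness of the dynamics.
\end{definition}

\begin{assumption}[Gaussian drift]\label{A1}
We have $A_t=\bar A_t+\Xi_t$. The rows of $(\Xi_t)$ are independent copies of a centered Gaussian process $(\xi_t)$ in $\R^n$, with an arbitrary covariance $K(s,t)=\E\xi_s\xi_t^\top$. The initial state is $x_1\sim\mathcal N(0,I)$. The three objects $x_1$, $(\Xi_t)_t$ and $(\bar A_t,B_t,w_t)_t$ are independent.
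\end{assumption}

\begin{assumption}[Stationarity]\label{A2}
We have $K(s,t)=k(s-t)I$ with $\tau^2=k(0)>0$. The absolutely continuous part of the spectral measure of $k$ is denoted by $S(\theta)\,d\theta/2\pi$.
\end{assumption}

\begin{assumption}[Gaussian noise]\label{A3}
The $w_t$ are i.i.d.\ $\mathcal N(0,\omega^2I)$ with $\omega\ge0$, and are independent of $(\bar A_t,B_t)_t$.
\end{assumption}

\begin{assumption}[Full actuation]\label{A4}
The matrices $\bar A_t,B_t$ are deterministic and known, $B_t$ has rank $n$, and $\sup_t(\|\bar A_t\|+\|B_t^+\|)<\infty$.
\end{assumption}

The controller knows $K$ and $\omega$ but never observes $\Xi_t$. No lower bound on the state uses Assumption~\ref{A4}. Under Assumption~\ref{A2}, $\|\Xi_t\|$ is of order $\tau\sqrt n$, so dynamics of bounded norm correspond to $\tau^2=O(1/n)$. If $Q=I$ and $R=0$, then under Assumptions~\ref{A3} and~\ref{A4} the informed policy achieves $x_{t+1}=w_t$, and
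\begin{equation}\label{eq:regJ}
\limsup_{H\to\infty}\mathcal R^\pi(H)/H=n\,(J(\pi)-\omega^2).
\end{equation}

\section{Algorithm}\label{s:alg}

The algorithm is Gaussian process regression followed by cancellation, with an optional floor on the state variance. These ingredients are standard. The new point is that they are optimal.

\subsection{Online Planning}

After step $i$ the controller knows $y_i=x_{i+1}-\bar A_ix_i-B_iu_i=\Xi_ix_i+w_i$. Let
\[
\mathcal V_t=\big[x_i^\top K(i,j)x_j\big]_{i,j<t}+\omega^2I,\qquad \kappa_t=\big(x_i^\top K(i,t)x_t\big)_{i<t}.
\]
The prediction of $y_t$ and its variance per coordinate are
\begin{equation}\label{eq:gp}
\hat y_t=[y_1\ \cdots\ y_{t-1}]\,\mathcal V_t^+\kappa_t,\qquad
r_t^2=x_t^\top K(t,t)x_t+\omega^2-\kappa_t^\top\mathcal V_t^+\kappa_t .
\end{equation}
This takes one linear solve. For Gauss--Markov drift it is a Kalman filter whose covariance is shared by all rows, and it costs $O(n^2)$ operations per step.

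\subsection{Policy Execution}

The input cancels the predicted next state. If the remaining variance is below a floor $v\ge0$, the input adds Gaussian noise to make up the difference. The choice $v=0$ is certainty equivalence (CE).

\begin{algorithm}[h]
\caption{Posterior cancellation with variance floor $v$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Covariance $K$, noise level $\omega$, floor $v\ge0$
\FOR{$t=1,2,\dots$}
\STATE Observe $x_t$ and compute $\hat y_t$ and $r_t^2$ from~\eqref{eq:gp}
\STATE Set $v_{t+1}=\max(v,r_t^2)$ and draw $\nu_t\sim\mathcal N(0,I)$
\STATE Apply $u_t=B_t^+\big(-\bar A_tx_t-\hat y_t+\sqrt{v_{t+1}-r_t^2}\;\nu_t\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{s:main}

Let $g_1,g_2,\dots$ be i.i.d.\ $\mathcal N(0,I_n)$. For $h_1,\dots,h_H\in\R^n$ put
\[
\Gamma(h)=\big[h_s^\top K(s,t)h_t\big]_{s,t\in[H]},\qquad D_H=\det\Gamma(g).
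\]

\begin{theorem}[Optimal policy]\label{T1}
Under Assumption~\ref{A1}, every policy satisfies
\[
\Prob\big(|x_{H+1}|>c\big)\ \ge\ \Prob\big(\sqrt{D_H}\,|g_{H+1}|>c\big)
\]
for every $H$, every $c\ge0$ and every norm $|\cdot|$ on $\R^n$. If Assumption~\ref{A4} holds and $w_t\equiv0$, then under CE the state $x_{H+1}$ has the law of $\sqrt{D_H}\,g_{H+1}$ for every $H$. In that case CE minimizes $\E\sum_t\ell_t(|x_t|)$ over all policies, for all nondecreasing losses $\ell_t\ge0$.
\end{theorem}

\begin{remark}
For $n\ge2$ the input can turn the state towards poorly known directions, so probing does change what is learned. Theorem~\ref{T1} says that without noise this never repays its cost. No restart schedule, window length or optimism bonus improves on CE at any time.
\end{remark}

Under Assumption~\ref{A2}, Fischer's inequality bounds $D_{H+H'}$ by the product of $D_H$ and an independent copy of $D_{H'}$. By Fekete's lemma we may therefore define
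\[
\Lambda_p=\lim_{H\to\infty}\|D_H\|_{L^p}^{1/H}=\inf_{H\ge1}\|D_H\|_{L^p}^{1/H},\qquad p\ge0 .
\]
As an infimum of nondecreasing right-continuous functions of $p$, the rate $\Lambda_p$ is nondecreasing and right-continuous.

\begin{theorem}[Stability threshold]\label{T2}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $p>0$.
\begin{enumerate}
\item[(a)] Every policy has $\E\|x_{H+1}\|^{2p}\ge\Lambda_p^{pH}\,\E\|x_1\|^{2p}$, and $\liminf_t\|x_t\|^{2/t}\ge\Lambda_0$ almost surely.
\end{enumerate}
If Assumptions~\ref{A3} and~\ref{A4} also hold, then:
\begin{enumerate}
\item[(b)] If $\Lambda_p<1$, CE has $\sup_t\E(\|x_t\|^{2p}+\|u_t\|^{2p})<\infty$. If $\Lambda_0<1$, this holds for some $p>0$.
\item[(c)] For all $Q\succ0$ and $R\succeq0$, the optimal regret $\inf_\pi\mathcal R^\pi(H)$ is $O(H)$ if $\Lambda_1<1$, and is $\Lambda_1^{H+o(H)}$ if $\Lambda_1>1$.
\end{enumerate}
\end{theorem}

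The next two theorems express the threshold and the optimal cost through the spectrum. Define
\[
\cI(z)=\frac1{2\pi}\int_{-\pi}^{\pi}\ln(1+zS(\theta))\,d\theta,\qquad
\Lambda_*=\inf_{z>0}\frac{e^{n\cI(z)-1}}z,\qquad
\Psi=\sup_{z>0}\frac{1+\ln z-n\cI(z)}z .
\]
Since $0\le\cI(z)\le\ln(1+z\tau^2)$, we have $0\le\Psi\le1$. Moreover $\Psi>0$ if and only if $\Lambda_*<1$.

\begin{theorem}[Spectral formula for the threshold]\label{T3}
Under Assumption~\ref{A2}, for every $n\ge1$ and $p\ge1$,
\[
\Lambda_*\le\Lambda_1\le e\Lambda_*,\qquad
e^{-c_1\sqrt{\eta_n}}\Lambda_*\le\Lambda_0\le\Lambda_p\le(1+p\eta_n)\Lambda_* .
\]
\end{theorem}

In high dimension all notions of stability thus share the threshold $\Lambda_*=1$. Slightly below it, CE keeps any given moment bounded. Slightly above it, the state diverges almost surely under every policy.

\begin{theorem}[Optimal dynamic regret]\label{T4}
Let Assumptions~\ref{A1}--\ref{A3} hold with $\omega>0$. Every policy satisfies
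\[
\omega^2/J(\pi)\le\Psi+e^2c_1\sqrt{\eta_n}.
\]
If Assumption~\ref{A4} also holds and $\tau\le1$, then Algorithm~\ref{alg} with a suitable floor satisfies
\[
\omega^2/J(\pi)\ge\Psi-e\eta_n-\tau\ln(50/\tau).
\]
\end{theorem}

\begin{corollary}\label{C1}
Let Assumptions~\ref{A1}--\ref{A4} hold with $Q=I$, $R=0$ and $\omega>0$. Suppose that $n\to\infty$, $\tau\to0$ and $\Psi$ stays bounded away from zero. Then, by~\eqref{eq:regJ},
\[
\inf_\pi\ \limsup_{H\to\infty}\frac{\mathcal R^\pi(H)}H=n\omega^2\Big(\frac1\Psi-1+o(1)\Big).
\]
\end{corollary}

The same geometry solves the worst-case problem under a quadratic variation budget.

\begin{theorem}[Worst-case drift]\label{T5}
Let Assumption~\ref{A4} hold, let $w_t\equiv0$ and fix $x_1$. Let $A_t=\bar A_t+\Xi_t$, where $(\Xi_t)$ ranges over all sequences with $\Xi_0=0$ and $\sum_{t=1}^H\|\Xi_t-\Xi_{t-1}\|_F^2\le\varepsilon^2H$. Over deterministic policies,
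\[
\min_\pi\max_\Xi\|x_{H+1}\|^2=\varepsilon^{2H}\,\|x_1\|^2\prod_{t=1}^H\min(t,n).
\]
CE with $K(s,t)=\min(s,t)I$ attains the minimum for all $H$ and $\varepsilon$ at once. In particular the critical speed is $\varepsilon=1/\sqrt n$.
\end{theorem}

\section{Analysis}\label{s:an}

\subsection{Analysis of the Closed Loop}\label{s:loop}

Fix $H$. Choose $V_1,\dots,V_H\in\R^{N\times n}$ with $V_s^\top V_t=K(s,t)$, and orthonormal $f_1,\dots,f_H\in\R^N$ orthogonal to their ranges. We may realize the drift as $\Xi_t=WV_t$, where $W\in\R^{n\times N}$ has i.i.d.\ standard Gaussian entries. Under Assumption~\ref{A3} we also realize $w_t=\omega Wf_t$. Then
\begin{equation}\label{eq:W}
x_{t+1}=b_t+W\phi_t,\qquad \phi_t=V_tx_t+\omega f_t,\qquad b_t=\bar A_tx_t+B_tu_t .
\end{equation}
Let $U$ collect $(\bar A_t,B_t)_t$ and the private randomness of the policy, so that $b_t$ is a function of $U,x_1,\dots,x_t$. If Assumption~\ref{A3} is not in force, we set $\omega=0$, add $w_t$ to $b_t$ and include $(w_t)_t$ in $U$. In both cases $U$, $x_1$ and $W$ are independent.

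Apply Gram--Schmidt to $\phi_1,\phi_2,\dots$, and write the $t$-th residual as $r_tq_t$ with $r_t\ge\omega$ and $\|q_t\|=1$. If $r_t=0$, which requires $\omega=0$, take $q_t=f_t$. The $q_t$ are then orthonormal. With $g_1=x_1$ and $g_{t+1}=Wq_t$, equation~\eqref{eq:W} becomes
\begin{equation}\label{eq:innov}
x_{t+1}=\mu_t+r_tg_{t+1},\qquad \mu_t=b_t+\sum_{s<t}(q_s^\top\phi_t)\,g_{s+1}.
\end{equation}
Under Assumption~\ref{A3}, $\mathcal V_t$ is the Gram matrix of $\phi_1,\dots,\phi_{t-1}$ and $y_i=W\phi_i$. Hence $r_t$ agrees with~\eqref{eq:gp}, and the sum in~\eqref{eq:innov} is $\hat y_t$. So CE has $\mu_t\equiv0$. Finally, put $r_0=1$, $h_1=x_1$ and $h_{t+1}=g_{t+1}+\mu_t/r_t$, reading $\mu_t/r_t$ as zero if $r_t=0$.

\begin{lemma}\label{L1}
The vectors $g_1,\dots,g_{H+1}$ are i.i.d.\ standard Gaussian and independent of $U$, and $h_t-g_t$ is a function of $U,g_1,\dots,g_{t-1}$. Moreover, the following hold for every value of $W$. If $\omega>0$, then
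\begin{equation}\label{eq:det}
r_H^2=\det\Big(\Gamma(h)+\diag\big(\omega^2/r_{t-1}^2\big)_{t\in[H]}\Big).
\end{equation}
If $\omega=0$, then $|x_{H+1}|\ge|h_{H+1}|\sqrt{\det\Gamma(h)}$, and CE has $x_{H+1}=g_{H+1}\sqrt{\det\Gamma(g)}$.
\end{lemma}

\begin{lemma}\label{L2}
Let $\mathsf N(h_1,\dots,h_{H+1})$ be continuous, and even and convex in each argument separately. Then $\Prob(\mathsf N(h)>c)\ge\Prob(\mathsf N(g)>c)$ for all $c$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{a:loop}. Revealing a Gaussian matrix along Gram--Schmidt directions is a standard device, used by Chen and Hazan~\cite{chen} in their lower bound for time-invariant systems.

\begin{proof}[Proof of Theorem~\ref{T1}]
The function
\begin{equation}\label{eq:N}
\mathsf N(h)=|h_{H+1}|\sqrt{\det\Gamma(h)}=|h_{H+1}|\;\|V_1h_1\wedge\dots\wedge V_Hh_H\|
\end{equation}
is a seminorm in each argument. Use the representation with $\omega=0$. By Lemma~\ref{L1}, $|x_{H+1}|\ge\mathsf N(h)$, and Lemma~\ref{L2} gives the inequality. The claim about CE is the last statement of Lemma~\ref{L1}.
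\end{proof}

\subsection{Analysis of the Random Determinant}\label{s:det}

In this subsection $\mathsf K$ is any positive semidefinite $H\times H$ matrix and $\Gamma=[\mathsf K_{st}\,g_s^\top g_t]$. For $\mathbf d\in[0,\infty)^H$ and $Z=\diag(z_t)$, let
\[
F(\mathsf K,\mathbf d)=\inf_{z\in(0,\infty)^H}\Big\{n\ln\det(I+Z\mathsf K)+\sum_{t=1}^H(d_tz_t-\ln z_t-1)\Big\}\in[-\infty,\infty).
\]

\begin{proposition}\label{P1}
Let $X=\det(\Gamma+\diag\mathbf d)$ and $F=F(\mathsf K,\mathbf d)$. Then
\begin{equation}\label{eq:part}
\E X=\sum_{\cT_0\sqcup\dots\sqcup\cT_n=[H]}\ \prod_{t\in\cT_0}d_t\ \prod_{j=1}^n\det\mathsf K_{\cT_j},
\end{equation}
and for every $p\ge1$,
\[
e^F\le\E X\le e^{F+H},\qquad \|X\|_{L^p}\le e^F(1+p\eta_n)^H .
\]
\end{proposition}

\begin{lemma}\label{L3}
Suppose that $D=\det\Gamma$ is not identically zero. Then $\ln D$ is integrable, and
\[
\E e^{\lambda(\ln D-\E\ln D)}\le e^{c_0\lambda^2H}\quad(|\lambda|\le\tfrac18),\qquad
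\E\ln D\ge\ln\E D-c_1\sqrt{\eta_n}\,H .
\]
\end{lemma}

\begin{lemma}\label{L4}
Let $\mathsf K_H=[k(s-t)]_{s,t\in[H]}$ and $\varphi(d)=\inf_{z>0}\{n\cI(z)+dz-\ln z-1\}$. Then $F(\mathsf K_H,\mathbf d)\ge H\varphi(\bar d)$, where $\bar d$ is the geometric mean of $\mathbf d$. Moreover $F(\mathsf K_H,d\mathbf 1)/H\to\varphi(d)$ for every $d\ge0$.
\end{lemma}

The proofs are in Appendices~\ref{a:prop} and~\ref{a:lem}. Expected Gram determinants are mixed discriminants, as in~\cite{barvinok,mss}. The bound $e^F\le\E X$ follows Gurvits's capacity argument~\cite{gurvits}, and the use of one quadratic form at a time in Lemma~\ref{L3} follows Barvinok~\cite{barvinok}. Expressions like $\varphi$ are familiar as limits of log-determinants in random matrix theory~\cite{tulino}. Here we need bounds that are uniform in $H$ and $\mathsf K$, and the $L^p$ estimate supplies them.

\begin{proof}[Proof of Theorem~\ref{T3}]
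We have $\Lambda_*=e^{\varphi(0)}$. Apply Proposition~\ref{P1} with $\mathbf d=0$, take $H$-th roots and use Lemma~\ref{L4}. This gives the bounds on $\Lambda_1$ and $\Lambda_p$. If $\Lambda_*>0$, then $\E D_H\ge\Lambda_*^H>0$, and Lemma~\ref{L3} gives the bound on $\Lambda_0$. If $\Lambda_*=0$, that bound is trivial.
\end{proof}

\subsection{Analysis of Dynamic Regret}

\begin{proof}[Proof of Theorem~\ref{T2}]
(a) The moment bound follows from Theorem~\ref{T1} and $\|D_H\|_{L^p}\ge\Lambda_p^H$. Now suppose $\Lambda_0>0$ and let $\delta>0$. Since $\E\ln D_H\ge H\ln\Lambda_0$, Theorem~\ref{T1} gives
\[
\Prob\big(\|x_{H+1}\|^2\le\Lambda_0^He^{-2\delta H}\big)\le\Prob\big(\|g_{H+1}\|^2\le e^{-\delta H}\big)+\Prob\big(\ln D_H\le\E\ln D_H-\delta H\big).
\]
Both terms decay exponentially, the second by Lemma~\ref{L3} with a small negative $\lambda$. The Borel--Cantelli lemma finishes the proof.

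(b) Under CE we have $h=g$ and $x_{H+1}=r_Hg_{H+1}$. Let $D_{(t,H]}$ be the principal minor of $\Gamma(g)$ on $\{t+1,\dots,H\}$. It has the law of $D_{H-t}$. We claim that
\begin{equation}\label{eq:conv}
r_H^2\le D_H+\omega^2\sum_{t=1}^HD_{(t,H]} .
\end{equation}
For $\omega=0$ this is Lemma~\ref{L1}. For $\omega>0$, add the diagonal terms in~\eqref{eq:det} one at a time, in the order $t=1,\dots,H$. The $t$-th term raises the determinant by $\omega^2/r_{t-1}^2$ times the minor with index $t$ deleted. By Fischer's inequality and~\eqref{eq:det} at horizon $t-1$, that minor is at most $r_{t-1}^2D_{(t,H]}$. This proves~\eqref{eq:conv}.

If $\Lambda_p<1$, choose $p'>p$ with $\Lambda_{p'}<1$. Then $\E D_j^{p'}$ decays geometrically in $j$. By~\eqref{eq:conv}, $\sup_t\E\|x_t\|^{2p'}<\infty$, using Minkowski's inequality if $p'\ge1$ and subadditivity of $x^{p'}$ otherwise. Since $u_t=B_t^+(x_{t+1}-A_tx_t-w_t)$ and all moments of $\|A_t\|$ are bounded in $t$, H\"older's inequality bounds $\E\|u_t\|^{2p}$. The last claim is right-continuity of $\Lambda_p$ at zero.

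(c) The informed policy $u_t=-B_t^+A_tx_t$ has expected cost $O(H)$, so the comparator lies between $0$ and $O(H)$. The case $\Lambda_1<1$ follows from (b), and the lower bound for $\Lambda_1>1$ follows from (a). For the upper bound, take any $\lambda>\Lambda_1>1$ and then $p'>1$ with $\Lambda_{p'}<\lambda$. The argument in (b) bounds the expected stage cost of CE by $O(\lambda^t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}, bound for all policies]
We may assume $J(\pi)<\infty$. Take $J'>J(\pi)$ and put $d=\omega^2/J'$. By~\eqref{eq:innov}, $\E\|x_{t+1}\|^2\ge n\E r_t^2\ge n\omega^2$. Hence $d\le1$, and $\sum_{t=0}^H\E r_t^2\le J'H$ for all large $H$. For such $H$, the numbers $d_t=\omega^2\exp(-\E\ln r_{t-1}^2)$, $t\in[H]$, have geometric mean at least $d$, by Jensen's inequality.

Expand~\eqref{eq:det} in principal minors:
\[
r_H^2=\sum_{\cT\subseteq[H]}\det\Gamma(h)_\cT\prod_{t\notin\cT}\frac{\omega^2}{r_{t-1}^2}.
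\]
Discard the sets $\cT$ whose minor vanishes identically. For the others, Lemma~\ref{L2} and then Lemma~\ref{L3}, applied to $(\mathsf K_H)_\cT$, give
\[
\E\ln\det\Gamma(h)_\cT\ge\E\ln\det\Gamma(g)_\cT\ge\ln\E\det\Gamma(g)_\cT-c_1\sqrt{\eta_n}\,H .
\]
The log-sum-exp function is convex, so $\E\ln\sum_\cT X_\cT\ge\ln\sum_\cT e^{\E\ln X_\cT}$. Therefore
\begin{align*}
\ln(J'H)\ge\E\ln r_H^2&\ge\ln\sum_\cT\E\det\Gamma(g)_\cT\prod_{t\notin\cT}d_t-c_1\sqrt{\eta_n}\,H\\
&=\ln\E\det(\Gamma(g)+\diag\mathbf d)-c_1\sqrt{\eta_n}\,H\ \ge\ H\big(\varphi(d)-c_1\sqrt{\eta_n}\big).
\end{align*}
The last step uses Proposition~\ref{P1}, Lemma~\ref{L4} and the monotonicity of $\varphi$. Letting $H\to\infty$ gives $\varphi(d)\le c_1\sqrt{\eta_n}$.

Suppose $d>\Psi$. The function minimized in $\varphi(d)$ is at least $(d-\Psi)z$ for all $z$, and at least $1$ for $z\le e^{-2}$. Hence $\varphi(d)\ge e^{-2}(d-\Psi)$. In all cases, then, $d\le\Psi+e^2c_1\sqrt{\eta_n}$. Now let $J'\downarrow J(\pi)$.
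\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}, bound for Algorithm~\ref{alg}]
Put $d=\Psi-e(\tau+\eta_n)$. Since $e+\ln3<\ln50$, it suffices to show $\omega^2/J(\pi)\ge d-\tau\ln(3/\tau)$. This is trivial if $d<\tau$. So assume $\tau\le d$, and choose the floor $v=\omega^2/d$. As $\Psi>0$, the supremum defining $\Psi$ is attained at some $z>1/e$. Hence
\begin{equation}\label{eq:phid}
\varphi(d)\le(d-\Psi)z\le-\tau-\eta_n .
\end{equation}

\emph{Step 1: a recursion for the variance.} We have
\[
x_{t+1}=r_tg_{t+1}+\sqrt{v_{t+1}-r_t^2}\,\nu_t=:\sqrt{v_{t+1}}\,\tilde g_{t+1}.
\]
Since $r_t$ depends only on $x_1,\dots,x_t$, the vectors $x_1,\tilde g_2,\tilde g_3,\dots$ are i.i.d.\ standard Gaussian. For $t\ge2$ let
\[
\Sigma_t=\big[k(i-j)\,\tilde g_i^\top\tilde g_j\big]_{2\le i,j\le t}+dI,\qquad
\rho_t=\frac{\det\Sigma_t}{\det\Sigma_{t-1}}=\min\{c^\top\Sigma_tc:\ c_t=1\},
\]
where $\Sigma_1$ is empty. Because $\omega^2/v_i\le d$, the Gram matrix of the vectors $\phi_i/\sqrt{v_i}$, $2\le i\le t$, is at most $\Sigma_t$ in the semidefinite order. Hence $r_t^2/v_t\le\rho_t$, and
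\begin{equation}\label{eq:lindley}
v_{t+1}\le\max(v,\ v_t\rho_t),\qquad t\ge2 .
\end{equation}

\emph{Step 2: the mean of $\ln\rho_t$.} By stationarity and the minimum formula, $\E\ln\rho_t$ is nonincreasing. Its limit therefore equals $\lim_tt^{-1}\E\ln\det\Sigma_t$. By Proposition~\ref{P1}, Lemma~\ref{L4} and~\eqref{eq:phid}, this limit is at most $\varphi(d)+\eta_n\le-\tau$.

\emph{Step 3: concentration on windows.} Let $2\le j\le t$ and $\ell=t-j+1$. Write $\Sigma_t=\Phi^\top\Phi+dI$, where $\Phi$ has columns $V_i\tilde g_i$. The gradient in $\Phi$ of
\[
\sum_{i=j}^t\ln\rho_i=\ln\det\Sigma_t-\ln\det\Sigma_{j-1}
\]
is $2\Phi Y$, where $Y=\Sigma_t^{-1}-(\Sigma_{j-1}^{-1}\oplus0)$. The matrix $\Sigma_t^{1/2}Y\Sigma_t^{1/2}$ is an orthogonal projection of rank $\ell$. So $Y$ has rank $\ell$, $Y\Sigma_tY=Y$, and
\[
\|2\Phi Y\|_F^2=4\tr(Y-dY^2)\le\ell/d .
\]
As $\|V_i\|=\tau$, the sum is a $\tau\sqrt{\ell/d}$-Lipschitz function of $(\tilde g_i)$. An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\E e^{p(f-\E f)}\le e^{p^2L^2/2}$ \cite[Theorem~5.5]{blm}. With $p=d/\tau\ge1$ this gives
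\[
\E\prod_{i=j}^t\rho_i^p\le\prod_{i=j}^t\vartheta_i,\qquad\vartheta_i=\exp\big(p\,\E\ln\rho_i+d/2\big).
\]
By Step 2, $\lim_i\vartheta_i\le e^{-d/2}$.

\emph{Step 4: conclusion.} Unrolling~\eqref{eq:lindley},
\[
(v_{t+1}/v)^p\le\sum_{j=3}^{t+1}\prod_{i=j}^t\rho_i^p+(v_2/v)^p\prod_{i=2}^t\rho_i^p .
\]
The variable $v_2$ has all moments and is a function of $x_1$, so it is independent of the $\rho_i$. Hence $\E(v_t/v)^p\le m_t$, where $m_2=\E(v_2/v)^p$ and $m_{t+1}=1+\vartheta_tm_t$. We get $\limsup_tm_t\le(1-e^{-d/2})^{-1}\le3/d$. Since $\E\|x_t\|^2=n\E v_t$, it follows that $J(\pi)\le v(3/d)^{\tau/d}$. Therefore
\[
\omega^2/J(\pi)\ge d\,e^{-(\tau/d)\ln(3/d)}\ge d-\tau\ln(3/\tau).\qedhere
\]
\end{proof}

The proof of Theorem~\ref{T5} is in Appendix~\ref{a:worst}.

\section{Examples}\label{s:ex}

We evaluate the results in closed form on three kinds of drift, under Assumptions~\ref{A1}--\ref{A4} with $\omega>0$.

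\paragraph{White or scalar drift.}
If the $\Xi_t$ are independent in time, then $D_H=\prod_t\tau^2\|g_t\|^2$ and $\Lambda_1=n\tau^2$. This is the uncertainty threshold of~\cite{athans} for our plant. If $n=1$, then $D_H=\det\mathsf K_H\prod_tg_t^2$, and $\Lambda_1$ is the one-step prediction error variance of the drift.

\paragraph{Gauss--Markov drift.}
Let $\Xi_{t+1}=\alpha\Xi_t+\sigma E_t$, where $0<\alpha<1$ and the $E_t$ are independent standard Gaussian matrices. Put $\beta=\alpha^2$, so that $\tau^2=\sigma^2/(1-\beta)$.

\begin{proposition}
The rate $\Lambda_1$ is $\tau^2$ times the spectral radius of the $n\times n$ matrix
\[
\mathsf M_{jl}=j\binom{n-j+1}{l-j+1}(1-\beta)^{l-j+1}\beta^{\,n-l},\qquad j,l\in[n].
\]
\end{proposition}

\begin{proof}
By the Markov property, $\det(\mathsf K_H)_\cT=\tau^{2|\cT|}\prod(1-\beta^{t-s})$, where the product is over consecutive elements $s<t$ of $\cT$. View a partition in~\eqref{eq:part}, with $\cT_0=\emptyset$, as a word of length $H$ in $n$ letters. Let every letter be available at the start. Using a letter makes it unavailable, and after each step every unavailable letter returns independently with probability $1-\beta$. The weight of a word is $\tau^{2H}$ times the probability that each of its letters is available when it is used. With $j$ letters available there are $j$ choices, after which $l$ are available with probability $\mathsf M_{jl}/j$. Hence $\E D_H=\tau^{2H}\sum_l(\mathsf M^{H-1})_{nl}\,l$. The matrix $\mathsf M$ is irreducible with positive diagonal, so the Perron--Frobenius theorem applies.
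\end{proof}

For $n=1$ this gives $\Lambda_1=\sigma^2$, in agreement with~\cite{meyn}. For $n=2$ it gives
\[
\Lambda_1=\sigma^2\big(1+\alpha^2+\sqrt{1+\alpha^4}\big).
\]

\paragraph{Drift close to a random walk.}
In the same model let $\sigma=\varepsilon/n$, so that $\varepsilon^2=\E\|\sigma E_t\|_F^2$. Let $n\to\infty$ with $\varepsilon>0$ fixed and $n^{-2}\ll1-\alpha\ll n^{-1}$. Then $\tau\to0$, while the typical norm of $\Xi_t$ tends to infinity.

\begin{corollary}
If $\varepsilon>2/\sqrt e$, then for large $n$ the state diverges exponentially, almost surely, under every policy. If $\varepsilon<2/\sqrt e$, then
\[
\frac{\inf_\pi J(\pi)}{\omega^2}\ \longrightarrow\ \frac{y^2}{1-2\ln y},\qquad\text{where }y\in(1,\sqrt e)\text{ solves }4\ln y=\varepsilon y .
\]
\end{corollary}

\begin{proof}
Here $S(\theta)=\sigma^2/|1-\alpha e^{i\theta}|^2$. Let $\zeta>1$ solve $(\zeta-1)(\zeta-\alpha^2)=z\sigma^2\zeta$. Then
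\[
|1-\alpha e^{i\theta}|^2+z\sigma^2=\zeta\,|1-(\alpha/\zeta)e^{i\theta}|^2,
\]
so $\cI(z)=\ln\zeta$. It follows that $n\cI(z)\to\varepsilon\sqrt z$ locally uniformly. Since $n\cI(z)-\ln z$ is convex in $\ln z$, we get $\Lambda_*\to\min_ze^{\varepsilon\sqrt z-1}/z=e\varepsilon^2/4$. Theorems~\ref{T2}(a) and~\ref{T3} give the first claim.

The function maximized in $\Psi$ is at most $(1+\ln z)/z$, which is negative for small $z$ and vanishes at infinity. So for $\varepsilon<2/\sqrt e$ we have $\Psi\to\max_y(1+2\ln y-\varepsilon y)/y^2>0$. The derivative of this function is $(\varepsilon y-4\ln y)/y^3$. The maximum is at its first zero, and equals $(1-2\ln y)/y^2$. Now apply Theorem~\ref{T4}.
\end{proof}

Random drift can thus be tolerated up to Frobenius speed $2/\sqrt e\approx1.21$ in arbitrarily high dimension. By Theorem~\ref{T5}, the limit for worst-case drift is $1/\sqrt n$.

\section{Conclusion and Future Work}

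For fully actuated systems with Gaussian drift we have found the optimal noiseless policy and the stability threshold in every dimension, and the optimal regret per step in high dimension.

Several cases remain open. The upper bounds need a known input matrix of full row rank, and the stochastic ones need a known covariance. For other input matrices we prove only the lower bounds. Theorem~\ref{T2} does not settle the boundary $\Lambda_p=1$. The constant in Corollary~\ref{C1} is for $R=0$, and its additive error makes it uninformative when the drift is so slow that $1-\Psi$ is below that error. We also do not know whether the variance floor in Theorem~\ref{T4} can be dropped.

\appendix

\section{Proof of Lemmas~\ref{L1} and~\ref{L2} in Section~\ref{s:loop}}\label{a:loop}

\begin{proof}[Proof of Lemma~\ref{L1}]
Let $\mathcal G_t=\sigma(U,g_1,\dots,g_t)$ and $\Pi_t=I-\sum_{s<t}q_sq_s^\top$. By~\eqref{eq:innov} and induction, $x_t$, $\phi_t$, $r_t$, $q_t$ and $\mu_t$ are $\mathcal G_t$-measurable. Suppose that, given $\mathcal G_t$, the rows of $W\Pi_t$ are i.i.d.\ $\mathcal N(0,\Pi_t)$. This is true for $t=1$. Since $q_t$ is a $\mathcal G_t$-measurable unit vector in the range of $\Pi_t$, the vector $g_{t+1}=Wq_t$ is conditionally standard Gaussian and conditionally independent of $W\Pi_{t+1}$. This continues the induction and proves the first sentence.

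Suppose $r_1,\dots,r_{H-1}>0$. Then $x_t=r_{t-1}h_t$ for $t\le H$, and the matrix in~\eqref{eq:det} is the Gram matrix of the vectors $\phi_t/r_{t-1}$. Its determinant is $\prod_tr_t^2/r_{t-1}^2=r_H^2$. This proves~\eqref{eq:det}. For $\omega=0$ it gives $x_{H+1}=h_{H+1}\sqrt{\det\Gamma(h)}$ whenever $r_1,\dots,r_H>0$.

Otherwise let $t\le H$ be the first index with $r_t=0$. Then $V_1h_1,\dots,V_th_t$ are linearly dependent, so $\det\Gamma(h)=0$ and the inequality is trivial. Under CE we have $h=g$ and $x_{t+1}=0$, and the state stays at zero. So the identity holds in this case too.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
Anderson's inequality~\cite{anderson} states that $\Prob(g+b\in C)\le\Prob(g\in C)$ for a centered Gaussian vector $g$, a fixed vector $b$ and a symmetric convex set $C$. Let $\mathsf N_t=\mathsf N(h_1,\dots,h_t,g_{t+1},\dots,g_{H+1})$. Condition on $U$ and on all $g_s$ with $s\ne t$. This fixes $h_1,\dots,h_{t-1}$ and the shift $h_t-g_t$, while $g_t$ remains standard Gaussian. The set of $t$-th arguments for which $\mathsf N\le c$ is symmetric and convex. Hence $\Prob(\mathsf N_t\le c)\le\Prob(\mathsf N_{t-1}\le c)$. Chain these inequalities from $\mathsf N_{H+1}=\mathsf N(h)$ to $\mathsf N_0=\mathsf N(g)$.
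\end{proof}

\section{Proof of Proposition~\ref{P1} in Section~\ref{s:det}}\label{a:prop}

Let $G_j$ be the diagonal matrix of the $j$-th coordinates of $g_1,\dots,g_H$. The $G_j$ are independent, and $\Gamma=\sum_{j=1}^nG_j\mathsf KG_j$.

\subsection{The first moment}

Let $Y$ be a fixed matrix, and expand $\det(Y+G_j\mathsf KG_j)$ into products of complementary minors. A non-principal minor of $G_j\mathsf KG_j$ is odd in some Gaussian variable, so it has mean zero. Hence
\[
\E\det(Y+G_j\mathsf KG_j)=\sum_\cT\det\mathsf K_\cT\det Y_{\cT^c},
\]
and~\eqref{eq:part} follows by induction on $n$.

Let $P_0(z)=\det(I+Z\mathsf K)^n$, and recall that
\begin{equation}\label{eq:minors}
\det(I+Z\mathsf K)=\sum_\cT\det\mathsf K_\cT\prod_{t\in\cT}z_t .
\end{equation}
By~\eqref{eq:part}, $\E X$ is the coefficient of $z_1\cdots z_H$ in $P_0(z)e^{\sum_td_tz_t}$. All coefficients are nonnegative, so $\E X\le e^{F+H}$.

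For the lower bound, call a real polynomial stable if it has no zero with all variables in the open upper half-plane. We use two standard facts~\cite{wagner}. First, $\det(I+\sum_tz_tC_t)$ is stable if all $C_t\succeq0$. Second, products, partial derivatives and substitutions of real values turn stable polynomials into stable or zero ones. Taking $C_t$ to be the outer square of the $t$-th column of $\mathsf K^{1/2}$ shows that $P_0$ is stable. Define
\[
P_t=\partial_{z_t}\big[(1+d_tz_t)P_{t-1}\big]\Big|_{z_t=0}.
\]
Each $P_t$ has nonnegative coefficients and is stable or zero, and $P_H=\E X$.

Fix positive $z_{t+1},\dots,z_H$ and view $P_{t-1}$ as a polynomial $f(z_t)$. It is real-rooted or zero. We claim that
\[
P_t=f'(0)+d_tf(0)\ge e^{-1}\inf_{z>0}f(z)e^{d_tz}/z .
\]
If $f(0)=0$, let $z\to0$. Otherwise $f(z)=f(0)\prod_i(1+b_iz)\le f(0)e^{bz}$, where $b_i\ge0$ and $b=\sum_ib_i=f'(0)/f(0)$. The claim then follows from $\inf_ze^{(b+d_t)z}/z=e(b+d_t)$. Chaining the claim over $t$ gives $\E X\ge e^F$.

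\subsection{The $L^p$ bound}

Fix $z\in(0,\infty)^H$. We prove the bound with $F$ replaced by the value of its objective at $z$. By continuity we may assume $\mathsf K\succ0$. Put
\[
L=Z^{1/2}\mathsf KZ^{1/2},\qquad M=L(I+L)^{-1},\qquad\Delta=M\circ I\succ0 .
\]
We remove the matrices $G_jLG_j$ one at a time, and pay for each with a multiple of $\Delta$.

Let $a>2p$, let $Y\succeq a\Delta$ be fixed, and let $G=\diag(\gamma)$ with $\gamma\sim\mathcal N(0,I_H)$. The tangent bound for the concave function $\ln\det$ at $I+L$ gives
\begin{align*}
\det(Y+GLG)&=\det Y\,\det\big(I+L^{1/2}GY^{-1}GL^{1/2}\big)\\
&\le\det Y\,\det(I+L)\exp\big(\gamma^\top(M\circ Y^{-1})\gamma-\tr M\big).
\end{align*}
By the Schur product theorem, the matrix $C=M\circ Y^{-1}$ satisfies $0\preceq C\preceq M\circ(a\Delta)^{-1}=I/a$. Also $\tr C=\tr(\Delta Y^{-1})$. Put $b=a/(a-2p)$. Using $-\ln(1-x)\le x/(1-x)$, we get
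\[
\big\|e^{\gamma^\top C\gamma}\big\|_{L^p}=\det(I-2pC)^{-1/(2p)}\le\exp\big(b\tr(\Delta Y^{-1})\big).
\]
Every eigenvalue $\lambda$ of $\Delta^{-1/2}Y\Delta^{-1/2}$ is at least $a$, and $\lambda(e^{b/\lambda}-1)$ decreases in $\lambda$. So $\lambda e^{b/\lambda}\le\lambda+a'-a$, where $a'=ae^{1/(a-2p)}$. Multiplying over the eigenvalues yields
\begin{equation}\label{eq:peel}
\|\det(Y+GLG)\|_{L^p}\le\det(I+L)\,e^{-\tr M}\det\big(Y+(a'-a)\Delta\big).
\end{equation}

Let $a_0=2p+1$ and $a_{j+1}=a_je^{1/(a_j-2p)}$. We have
\[
X\prod_tz_t\le\det\Big(\diag(d_tz_t)+a_0\Delta+\sum_{j=1}^nG_jLG_j\Big).
\]
Apply~\eqref{eq:peel} conditionally to $G_n,\dots,G_1$ in turn. This gives
\[
\|X\|_{L^p}\prod_tz_t\le\det(I+L)^n\prod_te^{-nM_{tt}}(d_tz_t+a_nM_{tt}).
\]
Since $a_{j+1}-a_j\ge1$, we have $a_j-2p\ge j+1$, and in particular $a_n\ge n$. The inequality $x\le e^{x-1}$ at $x=d_tz_t+nM_{tt}$ now bounds the $t$-th factor by $(a_n/n)e^{d_tz_t-1}$.

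It remains to bound $a_n$. From $e^x-1\le x+x^2$ on $[0,1]$ we get $a_{j+1}-a_j\le1+(1+4p)/(j+1)$. Hence
\[
a_n\le n+2p+1+(1+4p)(1+\ln n)\le n(1+p\eta_n).
\]
Taking the infimum over $z$ completes the proof.\qed

\section{Proof of Lemmas~\ref{L3} and~\ref{L4} in Section~\ref{s:det}}\label{a:lem}

\begin{proof}[Proof of Lemma~\ref{L3}]
Let $\chi$ be a positive semidefinite quadratic form in a standard Gaussian vector, with $\E\chi=1$. It is a convex combination of squares of standard Gaussian variables $\gamma_i$. By Jensen's inequality, $\E\chi^{1/4}\le1$ and $\E\chi^{-1/4}\le\E|\gamma_1|^{-1/2}<\infty$. So $\E e^{|\ln\chi|/4}$ is bounded by an absolute constant. It follows that $|\E\ln\chi|$ is bounded too. By a second-order Taylor expansion,
\begin{equation}\label{eq:one}
\E e^{\lambda(\ln\chi-\E\ln\chi)}\le e^{c_0\lambda^2}\qquad(|\lambda|\le\tfrac18).
\end{equation}
This inequality is unchanged if $\chi$ is rescaled.

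The polynomial $D$ is positive almost surely. It is a positive semidefinite quadratic form in each $g_t$, and its partial expectations have the same property in the remaining variables. Applying the bound on $|\E\ln\chi|$ to $g_H,\dots,g_1$ in turn shows that $\E\ln D>-\infty$, so $\ln D$ is integrable. The $t$-th increment of its Doob martingale is $\E[\ln D-\E_{g_t}\ln D\mid g_1,\dots,g_t]$, where $\E_{g_t}$ integrates $g_t$ alone. By Jensen's inequality and~\eqref{eq:one}, this increment has conditional moment generating function at most $e^{c_0\lambda^2}$. This proves the first claim.

Let $\psi(\lambda)=\ln\E D^\lambda$. Proposition~\ref{P1} gives $\psi(1)\ge F$ and $\psi(2)\le2F+4\eta_nH$, so $\psi(2)-2\psi(1)\le4\eta_nH$. As $\psi$ is convex, for $0<\lambda\le1/8$ we have
\[
\lambda\,\E\ln D+c_0\lambda^2H\ge\psi(\lambda)\ge(2-\lambda)\psi(1)-(1-\lambda)\psi(2)\ge\lambda\psi(1)-4\eta_nH .
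\]
Take $\lambda=\sqrt{\eta_n}/24$, which is allowed because $\eta_n\le8$. This gives the second claim with $c_1=96+c_0/24$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L4}]
Write $\Omega_H(z)=\ln\det(I+Z\mathsf K_H)$. Szeg\H{o}'s theorem~\cite{simon} states that the $H$-th root of the $H$-th Toeplitz determinant of a finite measure on the circle converges to the geometric mean of the density of its absolutely continuous part. Hence $\Omega_H(z\mathbf 1)/H\to\cI(z)$ for scalar $z>0$. Using constant vectors in $F$, we get $\limsup_HF(\mathsf K_H,d\mathbf 1)/H\le\varphi(d)$.

Now let $z\in(0,\infty)^H$ have geometric mean $\bar z$. Extend $z$ periodically, and let $z^{(j)}$ be the stretch of length $\ell H$ that starts at position $j\in[H]$. Each stretch lies within $\ell+1$ full periods. By~\eqref{eq:minors}, adding indices does not decrease $\Omega$. Fischer's inequality and stationarity therefore give $\Omega_{\ell H}(z^{(j)})\le(\ell+1)\Omega_H(z)$.

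By~\eqref{eq:minors} again, $\Omega_{\ell H}$ is convex in the logarithms of its arguments. The coordinatewise geometric mean of $z^{(1)},\dots,z^{(H)}$ is $\bar z\mathbf 1$. Hence $\Omega_{\ell H}(\bar z\mathbf 1)\le(\ell+1)\Omega_H(z)$, and letting $\ell\to\infty$ gives $H\cI(\bar z)\le\Omega_H(z)$. Finally, $\sum_td_tz_t\ge H\bar d\bar z$ by the AM--GM inequality. So $F(\mathsf K_H,\mathbf d)\ge H\varphi(\bar d)$, which also completes the proof of the limit.
\end{proof}

\section{Proof of Theorem~\ref{T5} in Section~\ref{s:main}}\label{a:worst}

Let $K(s,t)=\min(s,t)I$ and $n_t=\min(t,n)$.

\begin{lemma}\label{L5}
For unit vectors $h_1,\dots,h_H$ we have $\det\Gamma(h)\le\prod_{t=1}^Hn_t$. Equality holds if the $h_t$ cycle through an orthonormal basis.
\end{lemma}

\begin{proof}
The matrix $\Gamma(h)$ is the covariance of the variables $h_t^\top\xi_t$, where $\xi_t$ is a random walk from $\xi_0=0$ with $\mathcal N(0,I)$ steps. So $\det\Gamma(h)=\prod_ts_t$, where the conditional variances $s_t$ are given by the Kalman recursion
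\[
P_1=I,\qquad s_t=h_t^\top P_th_t,\qquad P_{t+1}=P_t-P_th_th_t^\top P_t/s_t+I .
\]
We have $1\le s_t\le t$, and a cyclic orthonormal sequence gives $s_t=n_t$.

In general $h_t^\top P_t^2h_t\ge s_t^2$, so $\tr P_{t+1}\le\tr P_t-s_t+n$. By interlacing and induction, the $j$-th smallest eigenvalue of $P_t$ is at least $\min(j,t)$. Therefore
\[
\sum_{t=1}^Hs_t\le n(H+1)-\tr P_{H+1}\le\sum_{j=1}^n\max(H+1-j,0)=\sum_{t=1}^Hn_t .
\]
For $t<n$ we have $s_t\le n_t<n$, and for $t\ge n$ we have $n_t=n$. In both cases
\[
\ln(s_t/n_t)\le(s_t-n_t)/n_t\le(s_t-n_t)/n .
\]
Summing over $t$ proves the lemma.
\end{proof}

Let $V_tx\in\R^{nH+H}$ consist of $t$ copies of $x$ followed by zeros, and let the $f_t$ be the last $H$ coordinate vectors. Then $V_s^\top V_t=K(s,t)$. The admissible drifts are exactly the sequences $\Xi_t=WV_t$ with $\|W\|_F^2\le\varepsilon^2H$, since the blocks of $W$ are the increments of $\Xi$. The construction of Section~\ref{s:loop} and the pathwise statements of Lemma~\ref{L1} apply with $\omega=0$. We may assume $x_1\ne0$.

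\emph{Upper bound.} By Bessel's inequality, $\sum_{t=1}^H\|g_{t+1}\|^2\le\|W\|_F^2$. Hence $\prod_{t=1}^H\|g_{t+1}\|^2\le\varepsilon^{2H}$ by AM--GM. By Lemmas~\ref{L1} and~\ref{L5}, CE achieves
\[
\|x_{H+1}\|^2=\|g_{H+1}\|^2\det\Gamma(g)\le\varepsilon^{2H}\|x_1\|^2\prod_{t=1}^Hn_t .
\]

\emph{Lower bound.} Fix a deterministic policy. Let $\mathsf e_1,\mathsf e_2,\dots$ cycle through an orthonormal basis with $\mathsf e_1=x_1/\|x_1\|$, and let $\mathsf N$ be as in~\eqref{eq:N} for the Euclidean norm. Generate a trajectory by~\eqref{eq:innov} with $g_{t+1}=\pm\varepsilon\mathsf e_{t+1}$. The shift $h_{t+1}-g_{t+1}$ is determined before this sign is chosen. Any seminorm satisfies $\max_\pm|b\pm y|\ge|y|$, so the signs can be chosen to make
\[
\mathsf N(h_1,\dots,h_t,\varepsilon\mathsf e_{t+1},\dots,\varepsilon\mathsf e_{H+1})
\]
nondecreasing in $t$.

The matrix $W=\sum_{t=1}^Hg_{t+1}q_t^\top$ has $\|W\|_F^2=\varepsilon^2H$. It produces this trajectory, because $\phi_t$ lies in the span of $q_1,\dots,q_t$. By Lemmas~\ref{L1} and~\ref{L5},
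\[
\|x_{H+1}\|^2\ge\mathsf N(h)^2\ge\mathsf N(x_1,\varepsilon\mathsf e_2,\dots,\varepsilon\mathsf e_{H+1})^2=\varepsilon^{2H}\|x_1\|^2\prod_{t=1}^Hn_t .
\]
This matches the upper bound.\qed

\end{document}
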